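# Admissible Bandwidths for Nearest Neighbor Option Pricing with Many Exercise Dates: Brownian Motion on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor method values a Bermudan option by a backward recursion on $M$ simulated paths, in which each continuation value is an average over the paths within distance $h$. For a fixed number $T$ of exercise dates, it is analyzed under the condition $Mh^d\to\infty$. We ask which bandwidths give the right value when $T$ grows with $M$. We treat stationary Brownian motion on the torus of dimension $d\ge3$, with continuous payoffs that are Lipschitz in the state. With $R=\min(Mh^d,1)\min(T,h^{-2})$, the mean error of the recursion is at most $R^{-1/2}+hR^{1/2}$ up to a power of $\log M$, with no other dependence on $T$. We complement this bound with an exact threshold for consistency at small bandwidths, and we identify the incorrect limits obtained at large ones. In particular, let $h=M^{-\alpha}$ with $\alpha\ne1/d$, and let $T\to\infty$ before $M\to\infty$. Then the recursion gives the American price for every such payoff if and only if $1/d<\alpha<1/(d-2)$. The usual condition is thus reversed: at a typical date, a typical path must have no neighbor other than itself.

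*Keywords:* American option; Bermudan option; nearest neighbor estimation; bandwidth; capacity.

*Subject Classification:* 65C05, 60G40, 60K37, 91G60

## 1. Introduction

The holder of an American option may exercise it at any moment before expiry. A simulation cannot examine a continuum of moments, so one prices a Bermudan option with $T$ exercise dates in its place and takes $T$ large. The error analysis, however, is often carried out with $T$ fixed. Such an analysis does not tell us whether a tuning rule that works for each fixed $T$ still works when the dates become dense.

Let $X$ be a Markov process, observed at the dates $t_l=l/T$, and write $X_l=X(t_l)$. For a discounted payoff $g$, the Bermudan value functions satisfy

$$V_T(x)=g(1,x),\qquad V_l(x)=\max\{g(t_l,x),\ \mathbb E[V_{l+1}(X_{l+1})\mid X_l=x]\}.\tag{1}$$

Simulation methods differ in how they estimate the conditional expectation in (1). Longstaff and Schwartz [2001] regress on basis functions, Broadie and Glasserman [2004] use likelihood ratio weights, and Belomestny [2011] uses local polynomials. Agarwal and Juneja [2015] average over those of $M$ simulated paths that lie within distance $h$ of the current state. The first phase of their method is a backward recursion that needs only the paths. They analyze the resulting exercise policy for fixed $T$, under the usual conditions $h\to0$ and $Mh^d\to\infty$, with $h$ of order $M^{-1/(d+4)}$.

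Several methods have been studied with a growing number of dates. Bally and Pagès [2003] treat quantization, and Lemor *et al.* [2006] treat regression for backward stochastic differential equations. Belomestny *et al.* [2020] obtain complexity polynomial in $T$ for a mesh weighted by transition densities. These results are sufficient conditions, under which the sample size or spatial resolution increases with $T$. Recently, Javeed and Milz [2026] showed that sampling error in a Bellman recursion can diverge under time refinement, and that centering the sampled noise gives bounds uniform in the time step. Their recursion uses known dynamics and is evaluated at every state. We know of no earlier characterization of the admissible bandwidths for a recursion that sees only a fixed set of paths.

We give such a characterization for Brownian motion on the torus, with uniformly distributed initial states, $d\ge3$, and continuous payoffs that are Lipschitz in the state. It is governed by

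$$R:=\min(Mh^d,1)\,\min(T,h^{-2}).\tag{2}$$

A neighborhood takes time $h^2$ to renew itself, so a path sees about $\min(T,h^{-2})$ different neighborhoods. Each contains another path with probability about $\min(Mh^d,1)$. Thus $R$ counts the separate occasions on which a path is averaged with others. For dense dates and $Mh^d\le1$ it equals $Mh^{d-2}$, so the Newtonian capacity of a neighborhood takes the place of its volume.

In this model our main contributions are:

1. An error bound of order $R^{-1/2}+hR^{1/2}$, up to logarithms, valid for all $M$, $h$ and $T$.
2. A lower bound of order $\min(1,R^{-1/2})$ when $Mh^d$ is small. If $T\to\infty$, $h\to0$ and $Rh^2$ decays faster than a fixed negative power of $\log M$, the recursion is consistent exactly when $R\to\infty$.
3. The limit of the recursion when $h\to0$, $Mh^d$ exceeds a fixed power of $\log M$, and $Th^2\to\theta>0$. For finite $\theta$ it is the American price with the variance multiplied by $1+\theta/3$. For $\theta=\infty$ it is the maximum of the payoff.
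4. A classification of all power laws $h=M^{-\alpha}$, $T\sim M^\gamma$ with $\alpha,\gamma>0$, except the half-line $\alpha=1/d$, $\gamma\ge2/d$.

Section 2 states the results and Sec. 3 applies them to the choice of bandwidth. Section 4 lists what remains open. Appendix A contains the proofs.

## 2. Nearest Neighbor Method with Many Exercise Dates

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and the distance it induces on $\mathbb T^d$, and $\|\cdot\|$ for the Euclidean norm. The difference of two nearby points of $\mathbb T^d$ is identified with its shortest representative in $\mathbb R^d$. Throughout, $M\ge2$, $T\ge1$, $0<h<1/4$, and the following assumptions hold.

**Assumption 1.** The dimension is $d\ge3$. The paths $X^{(1)},\dots,X^{(M)}$ are independent standard Brownian motions on $\mathbb T^d$, each started from the uniform distribution.

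**Assumption 2.** The payoff $g:[0,1]\times\mathbb T^d\to[0,1]$ is continuous, and $|g(t,x)-g(t,y)|\le|x-y|$.

This is the simplest model with a compact state space and smooth marginal densities bounded above and below, as required by Agarwal and Juneja [2015]. Unlike them, we disperse the initial states. Their Phase 1 recursion starts from $\hat V_{T,M}(X_T^{(j)})=g(1,X_T^{(j)})$ and reads

$$\hat V_{l,M}(X_l^{(j)})=\max\Big\{g(t_l,X_l^{(j)}),\ \frac1{\#\mathcal N_l(j)}\sum_{k\in\mathcal N_l(j)}\hat V_{l+1,M}(X_{l+1}^{(k)})\Big\},\tag{3}$$

where $\mathcal N_l(j)=\{k:|X_l^{(k)}-X_l^{(j)}|<h\}$. We say that path $j$ is *alone* at date $l$ if $\mathcal N_l(j)=\{j\}$. The error on path $j$ is

$$\mathcal E_j:=|\hat V_{0,M}(X_0^{(j)})-V_0(X_0^{(j)})|.$$

Given sequences $h=h_M$ and $T=T_M$, we call the recursion *consistent* if $\mathbb E\mathcal E_1\to0$ for every payoff satisfying Assumption 2. As $T\to\infty$, $V_0$ converges uniformly to the American price.

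Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, and $p=p(d)$ is a sufficiently large constant. Put $\lambda=\lceil\log^3M\rceil$. An event is *negligible* if its probability is at most $Ce^{-c\lambda}$. A union of $M^C$ negligible events is negligible.

### 2.1. *Two sources of error*

An averaging recursion is the exact dynamic program of an auxiliary Markov chain (see Gordon [1995]). Let $\mathcal X$ be the $\sigma$-algebra generated by all the paths. Given $\mathcal X$, a *walker* starts on path $J_0=1$ and chooses $J_{l+1}$ uniformly from $\mathcal N_l(J_l)$. Its position is $Y_l=X_l^{(J_l)}$. By (3),

$$\hat V_{0,M}(X_0^{(1)})=\sup_\sigma\mathbb E[g(t_\sigma,Y_\sigma)\mid\mathcal X],\tag{4}$$

where $\sigma\le T$ ranges over the stopping times of the filtration $\mathcal H_l$ generated by $\mathcal X$ and $J_0,\dots,J_l$.

Let $B$ start at zero and follow the increments of path $J_{l+1}$ during $(t_l,t_{l+1}]$. This path is chosen from information available at $t_l$. Hence, without conditioning on $\mathcal X$, $B$ is a standard Brownian motion. Moreover,

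$$Y_l=Y_0+B(t_l)+D_l\pmod1,\qquad D_l:=\sum_{i<l}\big(X_i^{(J_{i+1})}-X_i^{(J_i)}\big).\tag{5}$$

There are therefore two errors. The walker is *displaced* by $D$, and it has *foresight*, because $\sigma$ may depend on the future of all the paths. We bound them separately.

**Proposition 1.** *There is $c_0=c_0(d)$ such that, if $R\ge1$ and $Rh^2\le\lambda^{-c_0}$, then $\max_{l\le T}|D_l|\le\lambda^{c_0}h\sqrt R$ outside a negligible event.*

**Remark 1.** Adding up $R$ displacements of size $h$ would give $Rh$. The square root is needed to reach bandwidths near $M^{-1/d}$, and it is the main difficulty. The process $D$ is not a martingale, and the weights in (3) are not doubly stochastic, so the paths seen from the walker are not in equilibrium. We show that the joint law of the walker and all other positions is close, in total variation, to the law obtained when the walker never changes path. Under the latter law the drift averages out by symmetry. These two facts improve each other from one time scale to the next. Induction over scales with a symmetry that removes the drift is familiar from Bricmont and Kupiainen [1991] and Sznitman and Zeitouni [2006], who treat static environments.

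**Proposition 2.** *Let $u\le1$ be a positive multiple of $1/T$ and let $n\ge1$ be an integer. Let $\chi(u)$ be the largest probability, over $l$ with $t_l+u\le1$, that path $J_l$ is alone at all dates in $[t_l,t_l+u)$. Then*

$$\mathbb E\big(\mathcal E_1-Cn^{3/2}\sqrt u\big)^+\le Cu^{-2}\Big[e^{-cn}+\chi(u)+\mathbb P\big(\max_{l\le T}|D_l|>\sqrt u/2\big)\Big]^{1/2}.\tag{6}$$

**Remark 2.** Knowing all the paths is of little use to a walker that does not know which of them it will follow. The proof bounds the gain from foresight by the time that two conditionally independent walkers spend on the same path. It combines the dual martingale of Rogers [2002] and Haugh and Kogan [2004] with the two-copy calculation used for directed polymers (see Bolthausen [1989]).

The two propositions give our first main result.

**Theorem 1.** *Under Assumptions 1 and 2, for all $M$, $h$ and $T$,*

$$\mathbb E\max_{j\le M}\mathcal E_j\le C(\log M)^p\Big(\frac1{\sqrt R}+h\sqrt R\Big).\tag{7}$$

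Since $R\le T$, this bound is informative only for large $T$. It does not depend on $T$ at all once $T\ge h^{-2}$.

### 2.2. *Small bandwidths*

Consider the payoff

$$g^*(t,x)=\frac1{2\pi}\big(1+e^{-2\pi^2(1-t)}\cos2\pi x_1\big).$$

It satisfies Assumption 2. The process $g^*(t,X(t))$ is a martingale, so $V_0=g^*(0,\cdot)$ for every $T$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

(i) *If $Mh^d\le c$, then $\mathbb E\mathcal E_1\ge c\min(1,R^{-1/2})$ for the payoff $g^*$.*

(ii) *Let $M\to\infty$ with $T\to\infty$, $h\to0$ and $Rh^2(\log M)^p\to0$. Then the recursion is consistent if and only if $R\to\infty$.*

By (i), the bound (7) is sharp up to logarithms whenever $Mh^d\le c$ and $1\le R\le1/h$. The scale $Mh^{d-2}$ for meetings of Brownian particles is classical. See Hammond and Rezakhanlou [2007] for coagulation, and Peres *et al.* [2013] for detection in mobile networks.

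### 2.3. *Large bandwidths*

For $0<\theta<\infty$, define

$$V^\theta(x):=\sup_{\sigma\le1}\mathbb E\,g\big(\sigma,\ x+\sqrt{1+\theta/3}\,B(\sigma)\big),$$

where the supremum is over stopping times of a standard Brownian motion $B$. Put $V^\infty:=\max_{t,y}g(t,y)$.

**Theorem 3.** *Under Assumptions 1 and 2, let $M\to\infty$ with $h\to0$, $Mh^d\ge(\log M)^p$ and $Th^2\to\theta\in(0,\infty]$. Then*

$$\mathbb E\max_{j\le M}\big|\hat V_{0,M}(X_0^{(j)})-V^\theta(X_0^{(j)})\big|\to0.$$

*In particular, the recursion is not consistent.*

The term $\theta/3$ is the variance of $T$ uniform displacements of half-width $h$. The substance of the theorem is that the sampling errors of the $T$ averages do not alter this limit, even when each average contains only a power of $\log M$ terms.

## 3. Choice of the Bandwidth

Let $h=M^{-\alpha}$ and $T=\lceil M^\gamma\rceil$, with $\alpha,\gamma>0$. Substitution in Theorems 1–3 gives Table 1. The last row uses (A.1) below, by which path 1 is alone at all dates with probability tending to one when $R\to0$.

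Table 1. Behavior of $\hat V_{0,M}(X_0^{(1)})$ as $M\to\infty$, under Assumptions 1 and 2.

| Bandwidth | Dates | Behavior |
|---|---|---|
| $\alpha<1/d$ | $\gamma>2\alpha$ | tends to $\max g$ |
| $\alpha<1/d$ | $\gamma=2\alpha$ | American price with variance multiplied by $4/3$ |
| $\alpha\le1/d$ | $\gamma<2\alpha$ | consistent |
| $\alpha>1/d$ | $\min(\gamma,2\alpha)>\alpha d-1$ | consistent |
| $\alpha>1/d$ | $\min(\gamma,2\alpha)=\alpha d-1$ | not consistent |
| $\alpha>1/d$ | $\min(\gamma,2\alpha)<\alpha d-1$ | perfect foresight value $\max_lg(t_l,X_l^{(1)})$ |

### 3.1. *For $\alpha<1/d$*

These are the bandwidths with $Mh^d\to\infty$. Each tolerates only a limited number of dates. The choice $h=M^{-1/(d+4)}$, natural for fixed $T$, prices the option at the wrong volatility once $T$ is of order $M^{2/(d+4)}$.

### 3.2. *For $\alpha>1/d$*

Here a typical path is alone at a typical date, so most steps of (3) involve no averaging. Nevertheless, Theorem 1 gives

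$$\sup_{T\ge h^{-2}}\mathbb E\max_j\mathcal E_j\le C(\log M)^p\Big(\frac1{\sqrt{Mh^{d-2}}}+\sqrt{Mh^d}\Big).$$

One sample size and one bandwidth therefore serve for arbitrarily many dates. For example, at $h=M^{-1/(d-1)}$ the worst-case error has order $M^{-1/(2d-2)}$, up to logarithms, for all $T\ge h^{-2}$. Applying the theorems along rapidly growing sequences $T_M$ gives the answer for American options.

**Corollary 1.** *Under Assumption 1, let $h=M^{-\alpha}$ with $\alpha>0$ and $\alpha\ne1/d$. Then $\lim_{M\to\infty}\limsup_{T\to\infty}\mathbb E\mathcal E_1=0$ for every payoff satisfying Assumption 2 if and only if*

$$\frac1d<\alpha<\frac1{d-2}.$$

## 4. Conclusions and Directions for Further Research

In the Brownian model studied here, accuracy with many exercise dates depends on how often a path is averaged with others. Too few occasions leave the holder with foresight, and too many add volatility. No individual average needs to contain many terms.

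Our results leave open the boundary where $Mh^d$ is of order one, up to logarithms, and $Th^2$ is not small. We have not optimized the powers of $\log M$, and we do not claim that the term $h\sqrt R$ in (7) is sharp. The proofs of Proposition 1 and Theorem 3 use the reflection symmetry of the stationary model, so a fixed initial state or a general diffusion needs a further argument. Finally, we have studied only the Phase 1 values. The exercise policy and the likelihood ratio weighted estimator of Agarwal and Juneja [2015] remain to be analyzed for large $T$.

## Appendix A

Put $\rho=Mh^d$, $K=\lambda^{4d+3}$ and $\delta=\lceil Th^2\rceil/T$. Then

$$\min(\rho,1)/\delta\le R\le2\min(\rho,1)/\delta,\qquad R\le\min(T,Mh).$$

In statements involving $\lambda$ we take $M$ large. The paths and the walker are continued beyond time 1 when convenient. We use repeatedly that the heat kernel on $\mathbb T^d$ is at most $Ct^{-d/2}$ for $t\le4$.

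The dates in an interval $[i\delta,(i+1)\delta)$ form a *group*. They span a time less than $h^2$. Hence, for $r\ge h$, the $r$-neighborhood of the positions of a Brownian motion at the dates of one group has expected volume at most $Cr^d$. In particular,

$$\mathbb P(\text{path 1 is not alone at some date before }t)\le C\rho\,(t/\delta+1).\tag{A.1}$$

We need one published inequality and three lemmas.

**Theorem A.1 (Pinelis [1994]).** *If $S_n$ is a martingale in a Hilbert space, with $S_0=0$ and increments of norm at most $b$, then $\mathbb P(\max_{i\le n}\|S_i\|\ge x)\le2\exp(-x^2/(2nb^2))$.*

The first lemma is standard. Its second part adapts the second moment argument in Peres *et al.* [2013].

**Lemma A.1.** (a) *Let $\beta$ be the difference of two independent Brownian motions on $\mathbb T^d$, with any starting point, and let $0<u\le1$. The number of intervals $[iu,(i+1)u]$, $0\le i\le1/u$, in which $|\beta|\le\sqrt u$ at some time exceeds $n$ with probability at most $Ce^{-cn}$.*

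(b) *If $\delta\le u\le1$, a given path is alone at all dates in $[t_l,t_l+u)$ with probability at most $e^{-cRu}$. If also $u\ge\max(4\delta,u_0)$, where $u_0>0$, the conditional probability given the paths up to $t_l$ is at most $e^{-c(u_0)R}$, with $c(u_0)>0$.*

*Proof.* (a) The $\sqrt u$-neighborhood of a path of duration $u$ has expected volume at most $Cu^{d/2}$. So interval $i\ge1$ is counted with probability at most $Ci^{-d/2}$. Since $d\ge3$, the expected count is bounded uniformly in the starting point. The strong Markov property gives a geometric tail.

(b) Condition on the given path. Let $N$ count the dates $t_l+i\delta<t_l+u$ at which another fixed path is its neighbor. Then $\mathbb EN\ge ch^du/\delta$ and

$$\mathbb EN^2\le\mathbb EN\Big(1+C\sum_{i\ge1}h^d(i\delta)^{-d/2}\Big)\le C\,\mathbb EN.$$

Thus $\mathbb P(N>0)\ge ch^du/\delta$, and the other $M-1$ paths are independent. For the conditional statement, use only dates after $t_l+u/2$. At those dates the conditional densities are bounded below in terms of $u_0$. □

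The next lemma is a variant of the block decomposition of Peligrad *et al.* [2007].

**Lemma A.2.** *Let $\zeta_0,\dots,\zeta_{n-1}$ be random vectors in a Euclidean space of any dimension, where $n\le\min(K^{i+1},M^2)$. Suppose that $\|\zeta_s\|\le a$ and that $\zeta_s$ is $\mathcal F_{s+1}$-measurable for a filtration $\mathcal F$. Put*

$$\mu_{j,s}=\mathbb E[\zeta_{sK^j}+\dots+\zeta_{(s+1)K^j-1}\mid\mathcal F_{sK^j}].$$

*Suppose that $\mathbb P(\|\mu_{j,s}\|>aK^{j/2})\le\varepsilon$ whenever $j\le i$ and $(s+1)K^j\le n$. Then all partial sums of the $\zeta_s$ have norm at most $\lambda a\sqrt{Kn}$, except with probability $M^C(\varepsilon+e^{-\lambda})$.*

*Proof.* By a union bound it suffices to treat the full sum. Let $y_{0,s}=\zeta_s$ and $y_{j,s}=\sum_{s'=sK}^{(s+1)K-1}\mu_{j-1,s'}$. Then $\mathbb E[y_{j,s}\mid\mathcal F_{sK^j}]=\mu_{j,s}$. With $n_j=\lfloor n/K^j\rfloor$ for $j\le i$ and $n_{i+1}=0$,

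$$\sum_{s<n}\zeta_s=\sum_{j\le i}\Big(\sum_{s<n_j}(y_{j,s}-\mu_{j,s})+\sum_{Kn_{j+1}\le s<n_j}\mu_{j,s}\Big).$$

At most $C\log M$ levels $j$ contribute. The second inner sum has at most $\min(K,n/K^j)\le\sqrt{Kn/K^j}$ terms. Its norm is therefore at most $a\sqrt{Kn}$, except with probability $K\varepsilon$.

The first inner sum is a martingale. Its increments have norm at most $2aM^2$, and each exceeds $2aK^{(j+1)/2}$ with probability at most $(K+1)\varepsilon$. Truncate them at this level and recenter. This changes the sum by at most $aM^C\varepsilon$ in mean, hence by more than $a$ with probability at most $M^C\varepsilon$. By Theorem A.1, the truncated sum has norm at most $Ca\sqrt{\lambda Kn}$, except with probability $2e^{-\lambda}$. Finally, $C\sqrt\lambda\log M\le\lambda$. □

**Lemma A.3.** *Let $\omega$ consist of $M-1$ or $M$ independent uniform points of $\mathbb T^d$, possibly carrying independent, identically distributed symmetric marks. Let $F(y,\omega)\in\mathbb R^d$ be defined for all finite configurations, with $\|F\|\le b$. Suppose that $F(y,\cdot)$ depends only on the points within distance $r$ of $y$. Suppose also that it changes sign when the points are reflected through $y$ and the marks are negated. Then, for any probability density $\varphi$, outside a negligible event,*

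$$\Big\|\int F(y,\omega)\varphi(y)\,dy\Big\|\le Cb\,(\lambda r^d\sup\varphi)^{1/2}.$$

*Proof.* We may assume $r\le1/2$, since $\sup\varphi\ge1$. We may also give the number of points a Poisson law with the same mean, at the cost of a factor $C\sqrt M$ in probability. By symmetry, $\mathbb EF(y,\omega)=0$.

Partition the torus into equal cubes with side in $[2r,4r]$. Color them with $3^d$ colors so that touching cubes have different colors. The integrals over cubes of one color are independent and centered, and the squares of their bounds sum to at most $b^2(4r)^d\sup\varphi$. Apply Hoeffding's inequality to each color and coordinate. □

We also record a telescoping identity. For Markov kernels $P_0,\dots,P_{n-1},Q$, write $P_{i,j}=P_i\cdots P_{j-1}$. Then

$$P_{0,n}-Q^n=P_{0,n-1}(P_{n-1}-Q)+\sum_qP_{0,n-q-q'}\big(P_{n-q-q',\,n-q}-Q^{q'}\big)Q^q,\tag{A.2}$$

where $q$ runs over $1,2,4,\dots$ with $q<n$, and $q'=\min(q,n-q)$. In each term of the sum, an error made during $q'$ steps is followed by $q\ge q'$ steps of smoothing.

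### Proof of Proposition 1

The hypothesis $R\ge1$ gives $h\ge1/M$.

**Step 1: a labeled system.** At date 0 attach label $k$ to path $k$, and let label 1 be the walker. When the walker moves to another path, it exchanges places with the label found there. Let $Z_l\in(\mathbb T^d)^M$ list the positions of the labels at date $l$, before the exchange. Then $Z$ is a Markov chain, and

$$Z_l=Z_0+W(t_l)+\kappa_l\pmod1.$$

Here $W$ collects the path increments followed by the labels. It is a standard Brownian motion in $\mathbb R^{dM}$, independent of $Z_0$. The vector $\kappa_l\in\mathbb R^{dM}$ collects the displacements due to exchanges, and $\kappa_l^1=D_l$. We shall bound all of $\kappa$.

Write $\pi$ for the uniform law of $Z_0$, and $\mathbb P_z$ for the chain started at $z$. The vector $Z_l$ is a rearrangement of $(X_l^{(k)})_k$, with $M$ possible choices of first entry. Hence

$$\mathbb Ef(Z_l)\le M\int f\,d\pi\tag{A.3}$$

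for every $f\ge0$ that is symmetric in labels $2,\dots,M$. All functions to which we apply (A.3) have this symmetry. We also use the following bound on total variation distance, valid in every dimension:

$$d_{TV}\big(N(y,tI),N(y',tI)\big)\le\|y-y'\|/\sqrt t.\tag{A.4}$$

**Step 2: the smallest scale.** Put $a=\lambda^7h$ and $\Gamma=K\lambda^{7d+1}$. Define a block length by $\tau=\delta\lfloor1/(\rho\Gamma)\rfloor$ if $\rho\le1/\Gamma$, and by $\tau=1/T$ otherwise. In the second case $\min(Th^2,1)\le\Gamma Rh^2<1$ for large $c_0$, so $T/\Gamma\le R\le T$. In both cases,

$$\frac1{2\Gamma R}\le\tau\le\frac1R,\qquad\frac{h^2}\tau\le2\Gamma\lambda^{-c_0}.$$

By choosing $c_0$, we can make $h^2/\tau$ smaller than any prescribed negative power of $\lambda$.

Let $m=T\tau$. Let $P$ be the $m$-step kernel of $Z$, and $Q$ the heat kernel on $(\mathbb T^d)^M$ at time $\tau$. We claim that, outside a negligible event and a $\pi$-negligible set of $z$ respectively,

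$$\max_{l\le m}\|\kappa_l\|\le a,\qquad d_{TV}\big(P^2(z,\cdot),PQ(z,\cdot)\big)\le1/K.\tag{A.5}$$

If $\rho>1/\Gamma$, then $m=1$ and $\|\kappa_1\|\le\sqrt{2d}\,h$. This and (A.4) give both claims.

Suppose that $\rho\le1/\Gamma$. Outside a negligible event, the following hold during the first block.

- Each $X^{(k)}$ and each $W^k$ oscillates by at most $\lambda h$ on every time interval of length $h^2$.
- Any two paths are neighbors in at most $\lambda$ groups, by Lemma A.1(a) with $u=\delta$.
- At most $\lambda$ labels $k\ne1$ satisfy $|Z_0^k+W^k(t_l)-Z_0^1-W^1(t_l)|\le2a$ for some $l<m$.

For the last assertion, condition on $Z_0^1$ and on a $W$ obeying the oscillation bound. The count is then a sum of independent indicators, with mean at most $CMa^d\tau/\delta\le C\lambda^{7d}/\Gamma\le1$.

Assume these three assertions, and suppose that $\|\kappa_l\|$ first exceeds $a$ at $l^*\le m$. A label has no displacement before its first exchange. So the exchanges before $l^*$ involve at most $\lambda+1$ labels, carried by the same $\lambda+1$ paths. These exchanges occur in at most $\lambda(\lambda+1)^2$ groups.

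Within one group, a label visits at most $\lambda+1$ paths. Consecutive ones were within $3\lambda h$ of each other at the start of the group. The label therefore stays within $C\lambda^2h<1/4$ of its starting point, and its component of $\kappa$ changes by at most $C\lambda^2h$, however many exchanges occur. Summing over groups and labels gives $\|\kappa_{l^*}\|\le C\lambda^6h<a$, a contradiction. This proves the first claim.

For the second, let $\psi(x)$ be the probability that $|x+W^2(t_l)-W^1(t_l)|\le3a$ for some $m\le l<2m$. The chain moves according to $Q$ during the second block unless the walker has another neighbor there. Considering the first date at which this happens, we get

$$d_{TV}\big(P^2(z,\cdot),PQ(z,\cdot)\big)\le\mathbb P_z(\|\kappa_m\|>a)+\sum_{k\ge2}\psi(z^k-z^1).$$

By Markov's inequality, the first term is at most $1/(2K)$ outside a negligible set. The volume bound for groups gives $\int\psi\le Ca^d\tau/\delta$, so $M\int\psi\le C/(K\lambda)$. The Markov property at time $\tau$ gives

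$$\sup\psi\le C\tau^{-d/2}\int\psi\le C\lambda^{7d}(h^2/\tau)^{1/2}.$$

By the exponential Markov inequality, the sum over $k$ exceeds $2M\int\psi+\lambda\sup\psi$ with $\pi$-probability at most $e^{-\lambda}$. This threshold is at most $1/(2K)$, which proves (A.5).

**Step 3: the induction hypothesis.** Let $\zeta_s=\kappa_{(s+1)m}-\kappa_{sm}$, replaced by zero if its norm exceeds $a$. Put

$$v_n(z)=\mathbb E_z[\zeta_0+\dots+\zeta_{n-1}],\qquad N=\lceil1/\tau\rceil\le M^2.$$

We prove by induction on $i$, for $K^i\le N$, that

$$\pi\big(\|v_{K^j}\|>aK^{j/2}\big)\le\varepsilon_i:=M^{C_1i}e^{-c\lambda}\qquad(j\le i),\tag{A.6}$$

where $C_1=C_1(d)$. The case $i=0$ is trivial. Since $i\le C\log M$, the numbers $\varepsilon_i$ are uniformly of negligible size.

Assume (A.6). Call an event, or a set of initial states, *exceptional* if its probability is at most $M^C\varepsilon_i$, with $C$ independent of $i$ and $C_1$. We use two rules. First, by (A.3), a symmetric exceptional event remains exceptional when shifted in time. Second, by Markov's inequality, an exceptional event has $\mathbb P_z$-probability at most $M^{-10}$ for $z$ outside an exceptional set. The vectors averaged below have norm at most $CaM^2$, so such events contribute at most $CaM^{-8}$ to their expectations.

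Lemma A.2 and the first part of (A.5) show that, outside an exceptional event,

$$\max_{l\le nm}\|\kappa_l\|\le2\lambda a\sqrt{Kn}\le\frac{\sqrt{n\tau}}{\lambda K}\qquad\text{for }1\le n\le\min(K^{i+1},N).\tag{A.7}$$

The last inequality holds for large $c_0$. In Steps 4–6, assume that $K^{i+1}\le N$.

**Step 4: comparison with free motion.** Apply (A.2) with all $P_j=P$ and $2\le n\le K^{i+1}$, and take $z$ outside an exceptional set. The first term is $P^{n-2}(P^2-PQ)$. By (A.5), it contributes at most $1/K+M^{-10}$ in total variation. By (A.4), the term indexed by $q$ contributes at most

$$\mathbb E_z\min\Big(1,\frac{\|\kappa_{(n-q)m}-\kappa_{(n-q-q')m}\|}{\sqrt{q\tau}}\Big)\le\frac1{\lambda K}+M^{-10},$$

where we used (A.7) shifted in time. There are at most $C\log M$ such terms. Hence

$$d_{TV}\big(P^n(z,\cdot),Q^n(z,\cdot)\big)\le2/K.\tag{A.8}$$

**Step 5: free motion averages out the drift.** Now let $n=K^i$, $b=a\sqrt n$ and $r=\lambda\sqrt{n\tau}$. Consider the modified chain in which the walker ignores all labels initially farther than $r$ from it. Let $F(z)$ be the analogue of $v_n(z)$ for this chain, replaced by zero if its norm exceeds $2b$.

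The two chains can be run with the same $W$ so that they agree until an ignored label becomes a neighbor of the walker. That label has no displacement. By (A.7) and Gaussian tail bounds, this happens within $n$ blocks only on an exceptional event. Thus

$$\|F-v_n\|\le b/K\quad\text{outside an exceptional set}.\tag{A.9}$$

Fix $2\le s<K$, and put $t=sn\tau\le2$. For $k\ge2$, the component $F^k$ vanishes unless label $k$ is within $r$ of the walker. Under $Q^{sn}(z,\cdot)$ this has probability at most $Cr^dt^{-d/2}$. The Cauchy–Schwarz inequality gives, for every $z$,

$$\sum_{k\ge2}\|Q^{sn}F^k(z)\|^2\le Cr^dt^{-d/2}\,Q^{sn}(\|F\|^2)(z)\le Cb^2\lambda^ds^{-d/2}.$$

The component $F^1(y,z^2,\dots,z^M)$ can be defined by the same rule for any number of labels. It depends only on those within $r$ of $y$, and it changes sign when they are reflected through $y$. Moreover,

$$Q^{sn}F^1(z)=\mathbb E_z\int F^1(y,\omega)\varphi(y)\,dy,$$

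where $\varphi$ is the heat kernel from $z^1$ at time $t$ and $\omega=(z^k+W^k(t))_{k\ge2}$. Under $\pi$, the configuration $\omega$ is a uniform sample independent of $z^1$, so Lemma A.3 applies. Combining the components, we get, outside an exceptional set,

$$\|Q^{sn}F\|\le Cb\lambda^{d+1/2}s^{-d/4}+b/K.\tag{A.10}$$

**Step 6: the next scale.** The Markov property gives $v_{Kn}=\sum_{s<K}P^{sn}v_n$. Outside an exceptional set, the terms $s=0,1$ have norm at most $2b$, by (A.6). The other terms are bounded using (A.8)–(A.10). Since $d\ge3$,

$$\|v_{Kn}\|\le Cb\Big(1+\lambda^{d+1/2}\sum_{s=2}^{K-1}s^{-3/4}\Big)\le Cb\lambda^{d+1/2}K^{1/4}\le b\sqrt K.\tag{A.11}$$

The last inequality uses $K^{1/4}=\lambda^{d+3/4}$. This proves (A.6) for $i+1$, provided that $C_1$ is large enough.

Finally, take the largest $i$ with $K^i\le N$, and apply (A.7) with $n=N\le C\Gamma R$. Outside a negligible event,

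$$\max_{l\le T}|D_l|\le C\lambda^8\sqrt{K\Gamma}\,h\sqrt R.$$

Increasing $c_0$ if necessary completes the proof. □

### Proof of Proposition 2

Let $\varepsilon$ denote the expression in square brackets in (6).

**Step 1: reduction to a martingale.** The functions $V_l$ are 1-Lipschitz, by translation invariance. Hence the Doob martingale of $V_l(Y_0+B(t_l))$ has the form $I_l=\int_0^{t_l}H\cdot dB$, with $\|H\|\le1$. We have

$$g(t_l,Y_0+B(t_l))\le V_0(Y_0)+I_l,$$

with equality at the first optimal stopping time of $Y_0+B$. That time is also an $\mathcal H$-stopping time. So (4) and (5) give

$$\mathcal E_1\le\mathbb E\big[\min(1,\max_l|D_l|)\mid\mathcal X\big]+\sup_\sigma\big|\mathbb E[I_\sigma\mid\mathcal X]\big|.$$

Let $G$ consist of $T$ and the dates $l$ for which $t_l$ is a multiple of $u$. Let $l^+$ be the first element of $G$ not before $l$. Put $U_l=\mathbb E[I_T-I_l\mid\mathcal H_l]$. Then $\mathbb E[I_{\sigma^+}\mid\mathcal X]=U_0-\mathbb E[U_{\sigma^+}\mid\mathcal X]$. Consequently $\mathcal E_1\le\mathbb E[\Xi\mid\mathcal X]$, where

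$$\Xi:=\min(1,\max_l|D_l|)+\max_l|I_{l^+}-I_l|+2\max_{l\in G}|U_l|,\qquad\mathbb E\Xi^2\le C/u.\tag{A.12}$$

Fix $l\in G$. Conditioning on $\mathcal H_l$ amounts to a finite sum over the walker's future choices. The probabilities of the choices up to $J_i$ depend only on $J_l$ and the paths up to $t_{i-1}$. Therefore

$$U_l=\sum_k\int_{t_l}^1H^k\cdot dX^{(k)},\qquad H^k(t)=\mathbb E[H(t)1_{\{J_i=k\}}\mid\mathcal H_l]\quad(t_{i-1}<t\le t_i).$$

The integrands are adapted to the filtration of the paths enlarged by $J_0,\dots,J_l$. The paths remain Brownian after $t_l$ in this filtration.

Let $J'$ agree with $J$ up to date $l$ and be conditionally independent of it afterwards, with the same transition rule. The quadratic variation of the integral is at most

$$\frac1T\sum_{i=l+1}^T\sum_k\mathbb P(J_i=k\mid\mathcal H_l)^2=\mathbb E[\Theta\mid\mathcal H_l],\qquad\Theta:=\frac1T\#\{l<i\le T:J_i=J_i'\}.\tag{A.13}$$

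**Step 2: one meeting splits the walker's law permanently.** Fix the paths, start a walker on path $j$ at some date, and let $w_i$ be its law at date $i$. If path $k$ is alone at date $i$, then $w_{i+1}(k)=w_i(k)$. Otherwise every $k'\in\mathcal N_i(k)$ has $\#\mathcal N_i(k')\ge2$, and

$$w_{i+1}(k)=\sum_{k'\in\mathcal N_i(k)}\frac{w_i(k')}{\#\mathcal N_i(k')}\le\frac12.$$

Hence $\max_kw_i(k)\le1/2$ at every date after the first one at which path $j$ is not alone.

**Step 3: the time spent together.** Let $A(t)$ be the time in $[t_l,t]$ during which the two walkers follow different paths. Divide $[t_l,1]$ into consecutive windows of length $5u$, discarding a final incomplete one. Call a window starting at date $s$ *idle* if path $J_s$ is alone at all dates in $[t_s,t_s+u)$.

Condition on $\mathcal X$ and on both walkers up to date $s$, and suppose that the window is not idle. By Step 2, the increase of $A$ during its last $4u$ units of time has conditional mean at least $2u$. It therefore exceeds $u$ with conditional probability at least $1/3$. Thus, outside an event of probability $u^{-1}(\chi(u)+(2/3)^n)$, every $n$ consecutive windows contain one in which $A$ increases by more than $u$. In that case $A$ remains in any interval of length $u$ for a time at most $5(n+1)u$.

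Define $B'$ and $D'$ for the second walker as in (5). The continuous martingale $B-B'$ has covariation matrix $2A(t)$ times the identity. So $B-B'=\beta\circ A$, where $\beta$ is a Brownian motion of variance 2, possibly on an enlarged space.

Suppose that $|D|$ and $|D'|$ never exceed $\sqrt u/2$. Then $J_i=J_i'$ implies that $\beta(A(t_i))$ is within $\sqrt u$ of zero on the torus. By Lemma A.1(a), all such values $A(t_i)$ lie in $n$ intervals of length $u$, except with probability $Ce^{-cn}$. Since $u\ge1/T$, we conclude that

$$\mathbb P(\Theta>Cn^2u)\le C\varepsilon/u.$$

**Step 4: conclusion.** Since $\Theta\le1$, Markov's inequality shows that the quantity in (A.13) exceeds $Cn^2u+u$ with probability at most $C\varepsilon/u^2$. The exponential inequality for continuous martingales then gives

$$\mathbb P(|U_l|>Cn^{3/2}\sqrt u)\le C\varepsilon/u^2.$$

The same inequality bounds the middle term of $\Xi$ by $C\sqrt{nu}$, except with probability $Ce^{-n}/u$. A union bound over $G$ gives $\mathbb P(\Xi>Cn^{3/2}\sqrt u)\le C\varepsilon/u^3$. Now (6) follows from (A.12), Jensen's inequality and the Cauchy–Schwarz inequality. □

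### Proof of Theorem 1

Let $u$ be the smallest multiple of $1/T$ that is at least $\lambda/R+4\lambda^{2c_0}Rh^2$. Since $R\le T$, it is at most twice this number. As $\mathcal E_j\le1$ and $R\le M$, we may assume that $M$ is large and $u\le1$. Then $u\ge\max(\delta,1/M)$, and Proposition 1 applies.

By Lemma A.1(b) and a union bound over paths, $\chi(u)\le Me^{-c\lambda}$. With $n=\lambda$, the right side of (6) is therefore at most $Ce^{-c\lambda}$. The paths are exchangeable, so

$$\mathbb E\max_j\mathcal E_j\le C\lambda^{3/2}\sqrt u+CMe^{-c\lambda}.$$

This implies (7). □

### Proof of Theorem 2

(i) For a date $t>0$, put $S=g^*(t,X^{(1)}(t))-g^*(0,X_0^{(1)})$. By Itô's formula and stationarity, $\mathbb ES=0$, $ct\le\mathbb ES^2\le t$ and $\mathbb ES^4\le Ct^2$. Hölder's inequality gives $\mathbb ES^+\ge c_1\sqrt t$ for a constant $c_1>0$. If path 1 is alone at all dates before $t$, then (3) gives $\mathcal E_1\ge S^+$.

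Suppose that $\rho\le c_2<1$, and let $t$ be the largest date not exceeding $\min(1,c_2/R)$. Since $R/T\le\rho$, we have $t\ge\frac12\min(1,c_2/R)$. By (A.1), path 1 fails to be alone before $t$ with probability at most $C(Rt+\rho)\le Cc_2$. The Cauchy–Schwarz inequality yields

$$\mathbb E\mathcal E_1\ge\big(c_1-\sqrt{Cc_2}\big)\sqrt t.$$

Taking $c_2$ small proves (i).

(ii) If $R$ is bounded along a subsequence, then $\rho\to0$ along it, and (i) rules out consistency.

Suppose that $R\to\infty$. Fix a small $u_0>0$, put $n=\lceil\log^2u_0\rceil$, and choose multiples $u$ of $1/T$ with $u\ge u_0$ and $u\to u_0$. The index $J_l$ is independent of the path increments after $t_l$. So the conditional part of Lemma A.1(b) gives $\chi(u)\to0$. By Proposition 1, $\max_l|D_l|\to0$ in probability. Thus (6) gives

$$\limsup_{M\to\infty}\mathbb E\mathcal E_1\le Cn^{3/2}\sqrt{u_0}+Cu_0^{-2}e^{-cn/2}.$$

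Let $u_0\to0$. □

### Proof of Theorem 3

Fix $L>0$ and a stretch of $N\le L/h^2$ consecutive periods. By stationarity, we may number its dates $0,\dots,N$. Constants may now also depend on $L$ and on a positive lower bound for $Th^2$. We have $1/T\le Ch^2$, $h\ge1/M$ and $N\le M^2$.

We keep the paths fixed and let the walker start anywhere. From $x$ at date $l$, it chooses uniformly a path $k$ with $|X_l^{(k)}-x|<h$. Its step is $X_l^{(k)}-x$ plus the next increment of that path, or zero if there is no such path. Let $\nu_{l,x}$ be the law of this step in $\mathbb R^d$, and $P_l$ the resulting kernel on $\mathbb T^d$.

Let $\nu$ be the convolution of the uniform law on $(-h,h)^d$ with $N(0,I/T)$. Let $Q$ be the kernel of the random walk with step law $\nu$. A sum of $q$ independent uniform variables on $(-h,h)$ has a symmetric unimodal density of height at most $C/(h\sqrt q)$. Hence, for $1\le q\le N$,

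$$d_{TV}\big(Q^q(x,\cdot),Q^q(x',\cdot)\big)\le\frac{C|x-x'|}{h\sqrt q},\qquad Q^q(x,dy)\le\frac{C\,dy}{(h\sqrt q)^d}.\tag{A.14}$$

**Step 1: one period.** Put $a=h/K^2$ and $\eta=K^{-5}$. Outside a negligible event, every path moves by at most $\lambda h\sqrt n$ during any $n$ consecutive periods of the stretch. We claim that, in addition, for all $l,x,x'$,

$$\mathcal W_2(\nu_{l,x},\nu)\le a,\qquad d_{TV}\big(P_l(x,\cdot),P_l(x',\cdot)\big)\le C\big(|x-x'|/h+\eta\big),\tag{A.15}$$

where $\mathcal W_2$ is the quadratic Wasserstein distance.

To see this, partition both $\mathbb T^d$ and $[-\lambda h,\lambda h]^d$ into cubes with side in $[\eta h/2,\eta h]$. For each date and each pair of cubes, count the paths with position in the first cube and next increment in the second. By Bernstein's inequality, all these counts are within $C\sqrt{\lambda\rho}$ of their means, outside a negligible event.

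At most $(C\lambda/\eta^2)^d$ pairs concern a given $x$. For large $p$, their total error is at most $\eta\rho$. Cubes crossing the boundary of the neighborhood of $x$ carry a fraction $O(\eta)$ of its mass. These facts give the second bound in (A.15). They also give a coupling of $\nu_{l,x}$ and $\nu$ in which the steps differ by at most $C\eta h$, except with probability $C\eta$. Apart from a negligible Gaussian tail, both steps have norm at most $C\lambda h$. Thus $\mathcal W_2(\nu_{l,x},\nu)\le C\lambda\sqrt\eta\,h\le a$.

**Step 2: many periods.** In this step, probabilities and expectations involving the walker are conditional on the paths. Couple each step of the walker optimally with a step of law $\nu$. The latter steps are independent. Let $\kappa_n$ be the difference of the two displacements after $n$ steps.

For $l+n\le N$, let $v_n(l,x)$ be the walker's mean displacement in $n$ steps from $(l,x)$. We prove by induction that, outside one negligible set of paths,

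$$\|v_{K^i}(l,x)\|\le aK^{i/2}\quad\text{for all admissible }i,l,x.\tag{A.16}$$

The case $i=0$ follows from (A.15). Assume (A.16) up to level $i$, and let $n\le K^{i+1}$. Both $\kappa$ and the walker's displacement equal the sum of the successive drifts $v_1$ plus a martingale. Lemma A.2, with $\varepsilon=0$, bounds the drift sums up to step $n$ by $\lambda a\sqrt{Kn}$, except with probability $M^Ce^{-\lambda}$.

The martingale increments of $\kappa$ have second moment at most $a^2$. Doob's inequality therefore gives, for every starting date and point,

$$\mathbb E\max_{n'\le n}\|\kappa_{n'}\|\le2\lambda a\sqrt{Kn}.\tag{A.17}$$

The martingale increments of the walker have norm at most $C\lambda h$. By Theorem A.1, its displacement during $n$ steps is at most $C\lambda^{3/2}h\sqrt n$, except with probability $M^Ce^{-\lambda}$.

Now take $n=K^i$, $b=a\sqrt n$ and $l+Kn\le N$. Split $v_{Kn}(l,x)$ into the contributions of $K$ blocks of $n$ steps, numbered $s=0,\dots,K-1$. The first two have norm at most $b$. Block $s\ge2$ contributes $P_{l,l'}f(x)$, where

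$$l'=l+sn-1,\qquad f=P_{l'}v_n(l'+1,\cdot).$$

We have $\|f\|\le b$, and (A.15) gives $\|f(x)-f(x')\|\le Cb(|x-x'|/h+\eta)$. Apply (A.2) to $P_{l,l'}f-Q^{sn-1}f$. By (A.15), the first term has norm at most $Cb(a/h+\eta)$. By (A.14) and (A.17), each of the other $O(\log M)$ terms has norm at most $Cb\lambda a\sqrt K/h$. Thus

$$\|P_{l,l'}f-Q^{sn-1}f\|\le b/K.$$

Put $r=\lambda^2h\sqrt n$. Define $F(y)$ in the same way as $f(y)$, but after deleting all paths farther than $r$ from $y$ at date $l'$. Replace it by zero if its norm exceeds $2b$. By the displacement bounds for the paths and the walker, the deletion affects these $n+1$ steps with probability at most $M^Ce^{-\lambda}$. Hence $\|F-f\|\le b/K$.

Regard each path as its position at date $l'$, marked by its later increments. Then $F$ satisfies the hypotheses of Lemma A.3, with bound $2b$. Its definition does not use the induction hypothesis. We may therefore apply the lemma in advance to all $i,l,s$ and to all $x$ in a net of mesh $M^{-2}$. By (A.14), outside one negligible event and for every $x$,

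$$\|Q^{sn-1}F(x)\|\le Cb\lambda^{d+1/2}s^{-d/4}+b/K.$$

Summing over $s$ gives the chain of inequalities (A.11), and hence (A.16) at level $i+1$.

In particular, (A.17) holds with $n=N$. Uniformly in the starting point,

$$\mathbb E\max_{n\le N}\|\kappa_n\|\le2\lambda\sqrt L\,K^{-3/2}\to0.$$

Both coupled processes are Markov in their joint filtration, so using this filtration changes neither optimal stopping value. By Assumption 2, their values over the stretch differ by $o(1)$.

**Step 3: the limit.** Suppose that $N(h^2/3+1/T)$ converges. The optimal stopping value of the random walk then converges, uniformly in the starting point, to that of a Brownian motion with the limiting total variance. Indeed, by Donsker's theorem and the uniform continuity of $g$, rounding stopping times up to a fine fixed subdivision of the stretch changes both values arbitrarily little. For a fixed subdivision, convergence follows from the central limit theorem and backward induction, since all the value functions are 1-Lipschitz.

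If $\theta<\infty$, take $N=T$. The total variance tends to $1+\theta/3$, which gives $V^\theta$.

If $\theta=\infty$, let $(t^*,y^*)$ maximize $g$, and take $N=\lfloor L/h^2\rfloor$. The stretch has duration $N/T\to0$. Place it inside $[0,1]$, starting at a date $l_0$ with $t_{l_0}\to t^*$. By (3),

$$\min_k\hat V_{l_0,M}(X_{l_0}^{(k)})\le\hat V_{0,M}(X_0^{(j)})\le\max g.$$

Outside a negligible event, the left side is at least

$$\min_x\sup_{\sigma\le L/3}\mathbb E\,g(t^*,x+B(\sigma))-o(1).$$

Brownian motion on the torus hits each neighborhood of $y^*$ by time $L/3$ with probability tending to one as $L\to\infty$, uniformly in its starting point. So the limit is $\max g$.

It remains to show inconsistency. For the payoff $g^*$ and any $\theta\in(0,\infty]$,

$$V^\theta(x)\ge\frac1{2\pi}\big(1+e^{-2\pi^2(1+\theta/3)}\cos2\pi x_1\big).$$

For finite $\theta$ this follows by exercising at expiry. The right side exceeds $V_0(x)=g^*(0,x)$ wherever $\cos2\pi x_1<0$. □
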